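# A Multiscale Algorithm for Minimum-Cost Flows: Application to the Time a Neural Network Needs for the Transportation Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many layers a network of sigmoidic and linear neurons needs to solve the $n\times n$ transportation problem, with costs in $[0,1]$ and unit total mass, to accuracy $2^{-\ell}$. We assume that the number of neurons, and the logarithms of the largest weight and state, are polynomially bounded in $n$ and $\ell$. The answer is $\min\{n,\ell\}$, up to factors polylogarithmic in $n$ and $\ell$.

The upper bound rests on a new algorithm that treats all orders of magnitude of a flow at the same time. Consider a minimum-cost flow problem with $m$ arcs, integer capacities and supplies bounded by $U$, and integer costs bounded by $C$, and put $L=\lceil\log_2(2mUC)\rceil$. We reduce it to $O(L)$ successive problems with $O(m\log m)$ arcs and polynomially bounded data. It can therefore be solved deterministically in $m^{1+o(1)}L$ operations on $O(L)$-bit numbers. This replaces the product $\log U\log C$ in the known almost-linear bound by a sum.

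## 1. INTRODUCTION

Ever since Tank and Hopfield [1] wired a linear program into an analog circuit, it has been hoped that many simple units working at once would solve such programs very quickly. Culioli and Protopopescu [2] gave this hope an especially simple form. Their algorithm alternates a layer of sigmoidic neurons, which hold shipments, with a layer of linear neurons, which hold prices. Its main application is the Transportation Problem. They bounded the final error, but not the time. How fast can *any* network of such neurons solve this problem?

Take $n$ sources, $n$ destinations and accuracy $2^{-\ell}$, and ignore polylogarithmic factors. Parallel algorithms are known with times $2^\ell$ [3], $\sqrt n\,\ell$ [4] and $n$ [5]. Nesting capacity scaling inside cost scaling [6], on top of parallel matching [7], gives time $\ell^2$ (see also [8]). The best upper bound known to us is thus $\min\{n,\ell^2\}$. In the other direction, the counting arguments of Mulmuley [9] and Telgarsky [10], applied to Zadeh's networks [11], give only the square root of $\min\{n,\ell\}$ once the units are not piecewise linear. Polynomial bounds on the *size* of exact networks for flow and other optimization problems are given in [12] and [13].

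We close the gap from both sides and show that the time is $\min\{n,\ell\}$, for networks of polynomial size in the sense of Section 3. The algorithm behind the upper bound also improves the sequential bound $m^{1+o(1)}\log U\log C$ of [6] and [14] for minimum-cost flows. This gain matters when capacities and costs are both very long integers. We make no claim of practical speed: our polynomials have large exponents, and our networks contain fixed random bits.

Several ingredients are borrowed. Grouping the variables of an interior point by magnitude is due to Vavasis and Ye [15]. Contracting large arcs and deleting small ones is familiar from [5] and [16]. Our comparison of two flows along a cycle follows Granot and Veinott [17]. The new point is that a long step along the central path splits into small problems, one for each order of magnitude, that can be solved independently of one another.

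Section 2 presents and analyzes the algorithm. Section 3 applies it to neural networks for the Transportation Problem, and Section 4 gives the examples that prove the lower bound. Three lemmas are proved in the Appendix.

## 2. THE MULTISCALE ALGORITHM

### 2.1. The Minimum-Cost Flow Problem

Let $A$ be the incidence matrix of a directed graph with $m\ge2$ arcs and no loops or isolated nodes, so that $(Ax)_v$ is the net outflow at $v$. The problem is

$$\text{Min }\langle c,x\rangle\quad\text{subject to}\quad Ax=b,\quad 0\le x\le u. \tag{1}$$

The data are integers, with $1\le u_e\le U$, $|b_v|\le U$, $|c_e|\le C$ and $C\ge1$. We put $L=\lceil\log_2(2mUC)\rceil$.

A *circulation* is a vector in the kernel of $A$, and a *tension* is a vector orthogonal to all circulations. Every circulation is a positive combination of simple cycles that *conform* to it, that is, traverse each of their arcs in the direction of its sign.

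We prepare (1) in two standard steps.

First, let $d=b-Au/2$. Join each node $v$ with $d_v\ne0$ to a new root by an arc of capacity $2|d_v|$ and cost $mC+1$, leaving $v$ if $d_v>0$ and entering it otherwise. Filling every arc to half its capacity is now feasible. If (1) is feasible, no optimal flow uses a new arc: subtracting it from a feasible flow of (1) would otherwise give a conforming cycle of negative cost.

Second, we apply Wagner's transformation [18]. Each arc $e=(v,w)$ becomes a source with stock $u_e$. It ships $x_e$ to $w$ at unit cost $c_e$ and $u_e-x_e$ to $v$ at no cost. Each node $v$ becomes a destination with demand $\sum_{e\text{ leaving }v}u_e-b_v$. We obtain

$$\text{Min }\langle c,x\rangle\quad\text{subject to}\quad Ax=b,\quad x\ge0, \tag{2}$$

on a graph $G$ with at most six times as many arcs. From now on $A,b,c,m$ refer to (2).

We call a pair $(x,s)$ *$\mu$-centered* if

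$$x>0,\quad Ax=b,\quad s-c\text{ is a tension},\quad \mu/2\le x_es_e\le2\mu\ \text{ for all }e. \tag{3}$$

The cost of $x$ then exceeds the optimum by at most $\langle s,x\rangle\le2m\mu$.

To obtain a first pair, put the flow $u_e/2$ on both arcs leaving the source $e$, and add $\lceil2\mu/u_e\rceil$ to both their costs to get $s$. This pair is $\mu$-centered for a large enough power of two $\mu=2^{O(L)}$.

### 2.2. The Algorithm

The error bound of [2] is proportional to the product of a boundary $X$ and a temperature $T$. One may read (3) as giving each arc a boundary $x_e$ and a temperature $s_e$ of its own, with only their product prescribed. The algorithm lowers this product.

Let $R$ be the least power of two with $R\ge8m$, and let $K=R^{12}$. An arc has *level* $j$ if $K^j\le x_e<K^{j+1}$. The *window* $G_j$ is obtained from $G$ by contracting the arcs of level at least $j+2$ and deleting those of level at most $j-2$. Loops formed by the remaining arcs are kept. Each arc belongs to three windows.

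A *phase* starts from a $\mu$-centered pair and proceeds as follows.

- Put $\mu'=\mu/R$ and $\sigma_e=x_es_e/\mu'$, so that $R/2\le\sigma_e\le2R$.
- For every occupied level $j$, in parallel, consider the problem
$$\text{Min }\sum_{e\in G_j}\Big[\sigma_e\frac{z_e}{x_e}-\ln\Big(1+\frac{z_e}{x_e}\Big)\Big]\quad\text{over the circulations of }G_j. \tag{4}$$
 Call its minimizer $z^j$. For each arc $e$ of level $j$, compute $\tilde z_e$ with $|\tilde z_e-z^j_e|\le R^{-7}x_e$.
- Find a maximum spanning forest $F$ of $G$ for the weights $x_e$.
- Put $x'_e=x_e+\tilde z_e$ outside $F$, and complete $x'$ on $F$ so that $Ax'=b$.
- Put $s'_f=\mu'/x'_f$ on $F$, rounded to $O(\log m)$ significant binary digits with relative error at most $R^{-4}/2$. Complete $s'$ outside $F$ so that $s'-c$ is a tension.

We repeat with $(x',s',\mu')$ until $2m\mu<1$, and then round $x$ to an integral flow.

### 2.3. Analysis of the Algorithm

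A *round* is the exact solution of one minimum-cost circulation problem with $O(m\log m)$ arcs, whose capacities and costs are integers of absolute value $m^{O(1)}$.

**Theorem 1:**

*Suppose that (1) is feasible, with integer data as above. Then:*

*(i) the algorithm returns an optimal integral flow after $O(L)$ rounds;*

*(ii) it can be run deterministically in $m^{1+o(1)}L$ arithmetic operations, integer division included, on $O(L)$-bit numbers;*

*(iii) it can be run by a Boolean circuit of size $(mL)^{O(1)}$ and depth $L\log^{O(1)}(mL)$.*

**Proof:**

*Size of a step.*

Consider (4) on any window, or on $G$ itself. Its objective is strictly convex and has compact sublevel sets, so it has a unique minimizer $z$. Put

$$\rho_e=1+z_e/x_e,\qquad \tau_e=(\sigma_e-1/\rho_e)/x_e .$$

Optimality says that the gradient $\tau$ is a tension. Hence $\langle\tau,z\rangle=0$, which reads

$$\sum_e\sigma_e\rho_e+\sum_e\frac1{\rho_e}=\sum_e(\sigma_e+1)\le3mR\le\frac38R^2 .$$

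It follows that

$$2R^{-2}\le\rho_e\le\tfrac34R,\qquad |z_e|\le Rx_e,\qquad |\tau_e|\le R^2/x_e. \tag{5}$$

We mark the solution on the whole of $G$ with a star. Define $x^*=x+z^*$ and $s^*=s-\mu'\tau^*$. Then $Ax^*=b$, the vector $s^*-c$ is a tension, and $x^*_es^*_e=\mu'$ for every $e$. This is the pair that the phase approximates.

*Locality.*

Fix a level $j$, and let $z,\rho,\tau$ belong to $G_j$. Call the contracted arcs *high* and the deleted arcs *low*. We claim that every arc $e$ of $G_j$ satisfies

$$|z_e-z^*_e|\le\sum_{f\text{ low}}|z^*_f|\qquad\text{or}\qquad|\tau_e-\tau^*_e|\le\sum_{f\text{ high}}|\tau^*_f|. \tag{6}$$

Extend $z$ by zero on the low arcs. Then $z-z^*$ is a circulation in the graph obtained from $G$ by contracting the high arcs. Decompose it into conforming cycles. Those that use a low arc have total weight at most $\sum_{\text{low}}|z_f^*|$. If the first inequality fails, there is therefore a conforming cycle $Q$ through $e$ that lies in $G_j$.

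Let $\chi_f$ be the sign of $z_f-z^*_f$ on $Q$. Since $\tau$ is a tension of $G_j$, we have $\sum_Q\chi_f\tau_f=0$. The cycle $Q$ becomes a cycle of $G$ after insertion of high arcs, each at most once. Since $\tau^*$ is a tension of $G$, this gives

$$\sum_{f\in Q}\chi_f(\tau_f-\tau^*_f)\le\sum_{f\text{ high}}|\tau^*_f| .$$

Now $\tau_f$ and $\tau_f^*$ are the values of one increasing function at $z_f$ and $z_f^*$. Every term on the left is thus equal to $|\tau_f-\tau^*_f|$, and (6) follows.

Suppose that $e$ has level $j$. Then $x_f\le x_e/K$ for low arcs and $x_f\ge Kx_e$ for high arcs. By (5), the first case of (6) gives $|\rho_e-\rho^*_e|\le mR/K$. The second gives $|1/\rho_e-1/\rho_e^*|\le mR^2/K$, hence $|\rho_e-\rho^*_e|\le mR^4/K$. Both bounds are at most $R^{-7}$. Therefore

$$|\tilde z_e-z^*_e|\le2R^{-7}x_e\quad\text{for every arc }e. \tag{7}$$

*Gluing the windows.*

If the fundamental cycle of $e\notin F$ contains $f\in F$, then $x_e\le x_f$, because $F$ is a maximum forest.

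The vector $x'-x^*$ is a circulation. Its value on $f\in F$ is a signed sum of its values on the arcs whose fundamental cycles contain $f$. By (7) and (5), every arc $f$, in $F$ or not, satisfies

$$|x'_f-x^*_f|\le2mR^{-7}x_f\le\tfrac18R^{-4}x^*_f .$$

In particular $x'>0$, and $|s'_f-s^*_f|\le R^{-4}s^*_f$ on $F$.

The vector $s'-s^*$ is a tension. Its value on $e\notin F$ is a signed sum of its values on the forest arcs $f$ of the fundamental cycle. For these arcs, $s^*_f\le\mu'R^2/x_e\le R^3s^*_e$. Thus

$$|s'_e-s^*_e|\le mR^{-1}s^*_e\le s^*_e/8 .$$

All ratios $x'_es'_e/\mu'$ lie between $(7/8)^2$ and $(9/8)^2$, so the new pair is $\mu'$-centered. The algorithm stops after $O(L/\log R)$ phases.

*Solving the windows.*

In $G_j$, write $z=K^{j-1}y$ and $w_e=x_e/K^{j-1}\in[1,K^3]$. Let $\psi$ equal $-\ln$ on $[R^{-2},\infty)$, continued to the left by its tangent. Replace the objective of (4) by

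$$H(y)=\sum_eh_e(y_e),\qquad h_e(y_e)=\sigma_ey_e/w_e+\psi(1+y_e/w_e).$$

By (5), the old minimizer is still stationary, so it minimizes $H$.

Each $h_e$ is convex and $R^2$-Lipschitz. Moreover $\sigma_er+\psi(r)\ge|r|$ for every real $r$, as one checks separately for $r<0$, for $0\le r<R^{-2}$ and for $r\ge R^{-2}$. Hence

$$H(y)\ge\sum_e|1+y_e/w_e|-R^2/4 .$$

So $H\ge-R^2$, and $H(y)\le1$ implies $\|y\|_\infty\le R^2K^3=R^{38}$. Lemma 1 of the Appendix, with $B=R^{38}$, gives a circulation $y$ with $H(y)-\min H\le R^{-38}$.

Put $r_e=1+y_e/w_e$. The gradient at the minimizer is a tension, so

$$H(y)-\min H=\sum_e\big[\psi(r_e)-\psi(\rho_e)-\psi'(\rho_e)(r_e-\rho_e)\big].$$

Every term is nonnegative. By (5), $\psi''\ge R^{-2}$ within distance $R^{-7}$ of $\rho_e$, so a term with $|r_e-\rho_e|\ge R^{-7}$ would be at least $R^{-16}/2$. No such term exists, which is the accuracy required.

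We run Lemma 1 for all windows side by side. They have at most $3m$ arcs in total, so a phase takes $O(\log R)$ rounds.

*Result (i).*

There are $O(L)$ rounds in all. A phase multiplies each $x_e$ by a factor in $[R^{-2},R]$, so $x$ and $s$ stay between $2^{-O(L)}$ and $2^{O(L)}$. The increments $\tilde z_e$ are multiples of $K^{j-1}B^{-4}$. Thus $x$ and $s$ are dyadic numbers with $O(L)$ bits.

The final rounding is that of Cohen [19]. Suppose that $2^kx$ is integral, with $k\ge1$. Since $b$ is integral, the arcs on which $2^kx_e$ is odd form a subgraph with even degrees. This subgraph carries a circulation $\chi$ with values $\pm1$. Both flows $x\pm2^{-k}\chi$ are feasible and are multiples of $2^{1-k}$, and one of them costs no more than $x$. After $O(L)$ such steps the flow is integral. Its cost exceeds the integer optimum by less than 1, so it is optimal.

*Result (ii).*

By [14], a minimum-cost flow problem with $m$ arcs and polynomially bounded integer data can be solved deterministically in time $m^{1+o(1)}$. This covers the rounds.

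A level changes by at most one in a phase. All windows are built in one union-find pass from the highest level down. The completions of $x'$ and $s'$ are sums over subtrees and along paths. The functions $h_e$ are needed only to $O(\log m)$ bits. The remaining work of a phase, or of a rounding step, is therefore $m\log^{O(1)}m$.

*Result (iii).*

Outside the rounds we use only arithmetic, sorting, connected components, spanning forests, sums over trees and Euler orientations. All have circuits of polynomial size and polylogarithmic depth [20].

A round reduces to an assignment problem. Saturate the loops of negative cost, remove all loops, and split the other arcs into unit arcs. A 0–1 circulation is a union of arc-disjoint closed trails. It is thus described by a permutation that either fixes a unit arc, at no cost, or sends it to an arc leaving its head, at its own cost.

By [7], minimum-weight perfect matching with polynomially bounded weights has randomized circuits of polynomial size and polylogarithmic depth. Run polynomially many copies and keep the cheapest valid answer. By Adleman's union bound over all inputs, some fixed choice of the random bits always succeeds. ∎

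## 3. APPLICATION TO THE TRANSPORTATION PROBLEM

We consider $n$ sources with stocks $S_i\ge0$ and $n$ destinations with demands $D_j\ge0$. A *plan* is a matrix $x\ge0$ with these row and column sums, and its cost is $\sum c_{ij}x_{ij}$. An instance is *normalized* if $0\le c_{ij}\le1$ and $\sum S_i=\sum D_j=1$. A *$\delta$-solution* is a matrix within $\ell_1$-distance $\delta$ of a plan whose cost is within $\delta$ of the optimum. The $\delta$-solutions form a convex set.

Suppose that two normalized instances differ by at most $\eta$ in each entry. Scaling down the rows and columns in excess and refilling the deficit turns a plan for one into a plan for the other, at distance at most $4n\eta$ (see [21]). Consequently,

$$\text{a }\delta\text{-solution of one is a }(\delta+O(n\eta))\text{-solution of the other.} \tag{8}$$

A *sigmoidic network* has input neurons holding the real numbers $c_{ij},S_i,D_j$, followed by one or more layers. Each later neuron forms an affine function $y$ of the states in earlier layers, and takes the state $y$ or $g(y)=1/(1+e^{-y})$. An *extended network* may also use rectifiers $\max\{0,y\}$ and products of two earlier states.

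The *time* of a network is its number of layers. It has *size* $N$ if it has at most $N$ neurons, inputs included, and if its weights, thresholds and states on normalized instances are at most $2^N$ in absolute value.

A recurrent network is covered by unrolling it. In particular, $k$ iterations of the algorithm of [2], with prescribed step sizes and temperatures, form a sigmoidic network of time $2k$ when the boundaries are fixed. With the boundaries $\min\{S_i,D_j\}$ they form an extended network of time $O(k)$.

**Theorem 2:**

*Suppose that $n\ge2$ and that $\delta=2^{-\ell}$ for an integer $\ell\ge1$. Then:*

*(i) there is a sigmoidic network with $n^{O(1)}$ neurons, size $(n\ell)^{O(1)}$ and time $O(\min\{n,\ell\}\log^{O(1)}n)$ which, for every normalized instance, outputs a $\delta$-solution and the optimal value within $\delta$;*

*(ii) every extended network of size $N$ that outputs the optimal value of every normalized instance within $\delta$ has time $\Omega(\min\{n,\ell\}/\log N)$.*

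Part (ii) is proved in Section 4.

**Proof of (i):**

A *switching circuit* has real wires and bit wires. Its gates are the constant 1, sums and differences of two reals, halving, tests $y>0$, Boolean NOT and AND, and products of a bit with a real.

By Lemma 2 of the Appendix, applied with $\delta$ divided by a constant, it suffices to compute a $\delta$-solution by a switching circuit with $n^{O(1)}$ gates and the stated depth.

*The case $\ell\le n$.*

Take $q=\ell+O(\log n)$. We read $q$ binary digits of all inputs in depth $O(q)$, by repeating $y\leftarrow2y-[\,2y-1>0\,]$. We add the rounding deficits to the first stock and the first demand. This gives a normalized instance within $n2^{-q}$ of the given one in each entry.

After multiplication by $2^q$, this instance has integer data and $L=O(q)$. Theorem 1(iii) solves it exactly, with $n^{O(1)}$ gates and depth $\ell\log^{O(1)}n$. We convert the digits of the answer back to real numbers. By (8), the result is a $\delta$-solution.

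*The case $\ell>n$.*

There is now no time to read the digits, so we work on the real numbers themselves. We use Orlin's algorithm [5] in the form given in [22, Section 9.5]. On an uncapacitated graph with $2n$ nodes and nonnegative costs, it finds an optimal flow in $O(n\log n)$ steps. A step is an augmentation along a shortest residual path, an update of the scaling parameter, or the joining of two trees with a rerouting along a tree path. Only additions, subtractions, halvings and comparisons are needed, and the residual graph has no negative cycle.

Each step has a switching circuit of polynomial size and polylogarithmic depth. For the paths, we use repeated min-plus squaring, carry along the incidence vector of the best walk, and break ties by the number of arcs, so that the walk is a path. We compute all possible updates and let the tests select one. Chaining the steps gives an exact solution in depth $n\log^{O(1)}n$. ∎

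## 4. A FAMILY OF SLOW EXAMPLES

### 4.1. The Examples

We use Zadeh's networks in the form given by Disser and Skutella [23]. The graph $\Gamma_0$ is a single arc $v_0\to w_0$ of capacity 1 and cost 0. The graph $\Gamma_i$ adds two nodes and four arcs of capacity $q=2^{i-1}$:

- $v_i\to v_{i-1}$ and $w_{i-1}\to w_i$, of cost $0$;
- $v_i\to w_{i-1}$ and $v_{i-1}\to w_i$, of cost $q-\frac12$.

Let $V_i(\lambda)$ be the least cost of sending $\lambda\in[0,2^i]$ units from $v_i$ to $w_i$. We show by induction that $V_i$ has slope $j$ on $[j,j+1]$.

Suppose that $y$ units cross $\Gamma_{i-1}$ and that the costly arcs carry $\alpha$ and $\beta$. Then $\lambda=y+\alpha+\beta$, and the free arcs carry $y+\alpha$ and $y+\beta$. This can be arranged exactly when $0\le y\le\min\{\lambda,2q-\lambda\}$. The cost is $V_{i-1}(y)+(q-\frac12)(\lambda-y)$.

The slopes of $V_{i-1}$ are at most $q-1$, so the largest $y$ is best. Thus $V_i=V_{i-1}$ on $[0,q]$, while on $[q,2q]$

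$$V_i(\lambda)=V_{i-1}(2q-\lambda)+(2q-1)(\lambda-q).$$

The slope on $[j,j+1]$ is $-(2q-j-1)+(2q-1)=j$, as claimed. Consequently

$$V_k(\lambda)-\tfrac12\lambda(\lambda-1)=\begin{cases}0&\text{at the integers,}\\ 1/8&\text{midway between them.}\end{cases} \tag{9}$$

For $k\ge1$, Wagner's transformation turns $\Gamma_k$ into a transportation problem with $4k+1$ sources, $2k+2$ destinations and total stock $2^{k+2}-3$. Only two demands depend on $\lambda$, and they do so affinely.

We give the missing routes the cost $2^{k+1}$. This exceeds the sum of all the other costs, so by the conforming-cycle argument of Section 2.1 no optimal plan uses them. If $n\ge4k+1$, we pad with zero stocks and demands and normalize. This divides $V_k$ by a number $Z<2^{2k+3}$.

### 4.2. The Lower Bound

**Proof of Theorem 2(ii):**

We may assume $\min\{n,\ell\}\ge20$, since the time $t$ is at least 1. Take

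$$k=\big\lfloor\min\{(n-1)/4,\ (\ell-8)/2\}\big\rfloor,$$

and feed the above instances to the network.

By Lemma 3 of the Appendix, $[0,2^k]$ is covered by $N^{O(t)}$ intervals, on each of which the output is within $2^{-N^2}$ of a polynomial $p$ of degree at most $5N^2$. Since $N\ge n^2$,

$$|p-V_k/Z|\le\delta+2^{-N^2}\le2^{-2k-7}<\frac1{16Z}.$$

By (9), the polynomial $Zp(\lambda)-\frac12\lambda(\lambda-1)-\frac1{16}$ alternates in sign at the multiples of $\frac12$ in its interval. The interval therefore contains at most $5N^2+1$ of these points. There are more than $2^{k+1}$ of them in all. Hence $N^{O(t)}\ge2^{k}$ and $t=\Omega(k/\log N)$. ∎

The costs are fixed in this proof, so tailoring the network to the cost matrix does not help.

## 5. CONCLUSIONS

For networks of polynomial size, and up to polylogarithmic factors, each binary digit of accuracy in the Transportation Problem costs one layer in the worst case, until about $n$ digits have been obtained. Further digits need only larger weights.

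The algorithm that attains this rate rests on the alternative (6). Arcs of very different magnitudes hardly influence one another, so capacities and costs can be refined together. The same fact removes the product of logarithms from the almost-linear bound for minimum-cost flows.

We have not determined the polylogarithmic factors. We also do not know whether the optimal time can be reached with about $n^2$ neurons, the number used in [2].

## APPENDIX

### A.1 Convex Costs Through Linear Ones.

The next lemma uses the familiar device of replacing a convex cost by parallel arcs.

**Lemma 1.** *Let $B\ge32$ be a power of two. On a graph with at most $B$ arcs, let $H(y)=\sum h_e(y_e)$, where the $h_e$ are convex and $B$-Lipschitz and $H(0)=0$. Suppose that, on circulations, $H\ge-B$ and that $H(y)\le1$ implies $\|y\|_\infty\le B$.*

*Then $O(\log B)$ successive minimum-cost circulation problems yield a circulation with entries in $B^{-4}\mathbb Z$ whose value is within $1/B$ of the minimum. Each problem has $O(\log B)$ arcs for each arc of the graph, and integer data bounded by $2B^5$.*

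**Proof:** Put $\gamma=B^{-4}$ and start from $y=0$. At the current $y$, let $\Delta_e(t)=h_e(y_e+t)-h_e(y_e)$. Let $M_e$ interpolate $\Delta_e$ linearly between the points $0,\pm\gamma,\pm2\gamma,\pm4\gamma,\dots,\pm B$. Convexity gives $M_e\ge\Delta_e$ on $[-B,B]$. We also have

$$M_e(t/2)\le\tfrac12\Delta_e(t)+2B\gamma\qquad\text{for }|t|\le2B. \tag{10}$$

For $|t|<2\gamma$ this follows from the Lipschitz bound. Otherwise there is an interpolation point $a$ between $t/2$ and $t$, and convexity gives $M_e(t/2)\le\frac{t}{2a}\Delta_e(a)\le\frac12\Delta_e(t)$.

Minimizing $\sum M_e(t_e)$ over circulations in $[-B,B]$ is a minimum-cost circulation problem with one arc for each linear piece. Its capacities are multiples of $\gamma$. We replace each slope by a multiple of $\gamma$ within distance $\gamma$, which changes the cost of any solution by at most $2B^2\gamma$. We solve this problem in multiples of $\gamma$ and add the solution to $y$.

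Let $E$ be the excess of $H(y)$ over its minimum, attained at $y^*$. If $H(y)\le1$, we may apply (10) to $t=y^*-y$. The new excess is then at most $E/2+6B^2\gamma$. By induction, the excess after $k$ steps is at most $2^{-k}E_0+12B^{-2}$, and $H(y)\le1$ throughout. Since $E_0\le B$, it suffices to take $k=1+2\log_2B$. ∎

### A.2 From Switching Circuits to Neurons.

A continuous network cannot perform a sign test. We therefore run the circuit at several temperatures and keep the copies in which every test is saturated. Replacing the input by a nearby point with the same signs is in the spirit of [24].

**Lemma 2.** *Suppose that a switching circuit with $N_0$ gates, inputs included, and depth $t_0$ outputs a $\delta$-solution of every normalized instance, where $\delta=2^{-\ell}$. Then a sigmoidic network with $N_0^{O(1)}$ neurons, size $(N_0\ell)^{O(1)}$ and time $O(t_0+\log n)$ outputs an $O(\delta)$-solution and the optimal value within $O(\delta)$.*

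**Proof:**

*Small affine forms.* Let $a\in[0,1]^d$ be the input, with $d=n^2+2n$. Add to the circuit tests of $c_{ij}$, $1-c_{ij}$, $S_i$, $D_j$, $\sum S_i-1$ and $\sum D_j-1$, and enlarge $N_0$ accordingly.

Let $\mathcal F$ be the set of affine forms whose coefficients lie in $2^{-N_0}\mathbb Z$ and have absolute sum at most $2^{N_0}$. Once the bits are fixed, every real wire is a form in $\mathcal F$.

There is a number $\Lambda=2^{N_0^{O(1)}}$, which we take at least $2^{N_0+3}$, with the following property. If all forms in $\mathcal G\subset\mathcal F$ have absolute value at most $\theta<1/\Lambda$ at $a$, then:

(a) every form of $\mathcal F$ in the span of $\mathcal G$ has absolute value at most $\Lambda\theta$ at $a$;

(b) the forms of $\mathcal G$ all vanish at some $a'$ with $\|a'-a\|_\infty\le\Lambda\theta$.

Indeed, (a) is Cramer's rule for a basis chosen from $\mathcal G$. By (a), the constant 1 is not in the span. The linear parts of the basis are therefore independent, and Cramer's rule gives (b).

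Put $\theta_r=\delta\Lambda^{-2r-2}$, and let $W_r$ be the span of the forms $f\in\mathcal F$ with $|f(a)|\le\theta_r$. These spaces decrease and have dimension at most $d+1$. So $W_r=W_{r+2}$ for some $r\le2d+2$. By (a), for this $r$,

$$\text{no }f\in\mathcal F\text{ satisfies }\theta_{r+1}<|f(a)|\le\theta_r. \tag{11}$$

*The copies.* We build one extended network for each $r=0,\dots,2d+2$. In copy $r$, each test becomes the ramp that is 0 up to $2\theta_{r+1}$ and 1 from $\theta_r/2$ on. AND becomes a product and NOT becomes $1-y$.

Let $\phi_r$ be the trapezoid equal to 1 on $[2\theta_{r+1},\theta_r/2]$ and to 0 outside $(\theta_{r+1},\theta_r)$. The copy also computes

$$\omega_r=\max\Big\{0,\ 1-\sum\phi_r(|y|)\Big\},$$

where the sum is over its tested values $y$. Ramps and trapezoids are linear combinations of rectifiers. For an $r$ satisfying (11), induction over the gates shows that all bits are 0 or 1 and that $\omega_r=1$.

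Consider any copy with $\omega_r>0$. Each tested value is either *small*, $|y|<2\theta_{r+1}$, or *large*, $|y|>\theta_r/2$. All bits are therefore 0 or 1. Apply (b) to the small forms. Passing from $a$ to $a'$ changes each form of $\mathcal F$ by at most

$$2^{N_0}\cdot2\Lambda\theta_{r+1}\le\theta_r/4 .$$

So the small forms vanish at $a'$ and the large ones keep their signs. The bits of the copy are thus those of the exact circuit at $a'$, and the added tests show that $a'$ is normalized. Each output differs from the exact output at $a'$ by at most $\theta_r/4$. By (8), the copy outputs an $O(\delta)$-solution for $a$.

We average the outputs of the copies with the weights

$$\min\{1,\omega_0+\dots+\omega_r\}-\min\{1,\omega_0+\dots+\omega_{r-1}\}.$$

These weights are nonnegative, sum to 1, and vanish when $\omega_r=0$. The average $x$ is an $O(\delta)$-solution, and $\sum c_{ij}x_{ij}$ is the optimal value within $O(\delta)$. In every copy, bit wires stay in $[0,1]$ and real wires are bounded by $2^{N_0}$. We have an extended network of size $N_1=(N_0\ell)^{O(1)}$.

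*Using only sigmoids.* Since $g''(1)\ne0$,

$$y^2=\frac{g(1+hy)+g(1-hy)-2g(1)}{h^2g''(1)}+O(h^2y^4),\qquad \max\{0,y\}=y\,g(y/h)+O(h).$$

A product is a difference of squares. Each product or rectifier can thus be replaced by a bounded number of sigmoidic and linear neurons. A layer of the extended network amplifies errors smaller than 1 by at most $2^{3N_1}$. Taking $h=\delta\,2^{-O(N_1^2)}$ keeps the total error below $\delta$. ∎

### A.3 How Often a Network Can Oscillate.

If one simply replaces $g$ by a piecewise polynomial, the degrees multiply from layer to layer, and the number of pieces acquires an exponent $t^2$, as in [9] and [10]. We avoid this loss by lowering the degree after each layer.

**Lemma 3.** *Feed an extended network of size $N$ and time $t$ with normalized instances that depend affinely on $\lambda$ in a compact interval. This interval is covered by $N^{O(t)}$ subintervals, on each of which every state is within $2^{-N^2}$ of a polynomial in $\lambda$ of degree at most $P=5N^2$.*

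**Proof:** The function $g$ is holomorphic and bounded by 1 in the strip $|\mathrm{Im}\,y|\le1$. On a real interval of length 1 it is therefore within $2^{-P}$ of its Taylor polynomial of degree $P$ at the midpoint. Outside $[-P,P]$ it is within $2^{-P}$ of 0 or 1. We thus have a piecewise polynomial approximation with $2P+1$ breakpoints.

Suppose that, on some interval, the states of the first $i$ layers are within $\varepsilon_i\le2^{-N^2}$ of polynomials of degree at most $P$. This holds for the inputs, with $\varepsilon_0=0$.

Substitute these polynomials into the next layer. Cut the interval wherever the nonconstant argument of a sigmoid or rectifier meets a breakpoint. There are at most $NP(2P+1)$ cuts. On each resulting interval $J$, every new state is within $2^{3N}\varepsilon_i+2^{-P}\le1$ of a polynomial $p$ of degree at most $P^2$. In particular $|p|\le2^N+1$ on $J$.

Markov's inequality, applied $P+1$ times, gives

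$$\max_J|p^{(P+1)}|\le(2P^4/|J|)^{P+1}(2^N+1).$$

Cut $J$ into $4P^4$ equal parts. On each part, $p$ is within $2^{N-P}$ of a Taylor polynomial of degree $P$. The degree is back to $P$, the number of intervals has been multiplied by $N^{O(1)}$, and

$$\varepsilon_{i+1}\le2^{3N}(\varepsilon_i+2^{-P}).$$

Since $t\le N$, all errors stay below $N\,2^{3N^2-P}\le2^{-N^2}$, which closes the induction. ∎
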